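# Mixing Protects Two-Armed Gaussian Thompson Sampling from Time Trends

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mixture Adaptive Design (MAD) assigns unit $t$ by a fair coin with probability $\delta_t$, and by a bandit algorithm otherwise. The coin keeps inference valid when outcomes drift. We ask whether it also protects the bandit, which continues to compare averages that the drift has confounded. We study standard Gaussian Thompson sampling with two arms, outcomes in $[0,1]$, a treatment effect of at least $\Delta>0$ at every time, and an otherwise arbitrary baseline. The answer changes at the rate $(\log\log t)^2/t$. If $\delta_t$ decays regularly with exponent $a\in(0,1]$ and is of larger order than this rate, then almost surely the number of control assignments is asymptotically at most $\exp\{(1/\Delta-1/a-1)_+\}$ times the number made by the coin. This constant is attained when $a=1$. If $\delta_t$ is of smaller order and $\Delta<1/2$, there are fixed potential outcomes, with effect exactly $\Delta$ for every unit, on which the share of units assigned to control almost surely has limit superior one.

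## 1 Introduction

A manager who runs a bandit experiment wants to learn the effect of a change while exposing few customers to the worse option. Time trends threaten both goals. If one arm is used mostly in good periods and the other mostly in bad ones, their averages can be ranked incorrectly even when one arm is better for every customer. This is Simpson's paradox, and it is a known concern in online experiments (Fiez et al. 2024).

Liang and Bojinov (2023) address the first goal with the Mixture Adaptive Design. They mix a bandit algorithm with a Bernoulli design, using a vanishing weight $\delta_t$, and give a design-based confidence sequence that allows the outcomes to drift. Their estimator is reweighted by the assignment probabilities. The bandit inside the design is an ordinary stationary algorithm with no such correction. They suggest that a bandit will generally keep favoring the better arm when the sign of the effect is stable, but do not prove this.

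There is good reason for doubt, because mixing does not remove the confounding. Suppose that $\delta_t=t^{-a}$ and that the bandit favors treatment. The treatment average weights past units almost equally, whereas the control average gives unit $i$ an expected weight proportional to $i^{-a}$. Under a drifting baseline, the difference between these averages has a bias that need not vanish. The bandit acts on that difference, and its response can increase the bias. We ask whether the coin protects the bandit anyway, and how often it must be used.

### 1.1 Our Contributions

We answer both questions for two-armed Gaussian Thompson sampling, with outcomes in $[0,1]$ and an effect of at least $\Delta$ at every time.

1. **Mixing is sufficient.** For regularly decaying $\delta_t=\omega((\log\log t)^2/t)$, the regret is almost surely $O(\sum_{i\le t}\delta_i)$. The baseline may change at every step and may react to the history (Theorem 1).
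2. **The rate is sharp.** For $\delta_t=o((\log\log t)^2/t)$ and $\Delta<1/2$, there are fixed potential outcomes on which the regret is almost surely linear along a subsequence. This includes unmixed Thompson sampling (Theorem 2).
3. **The constant is sharp at exponent one.** For the schedules of Theorem 1 with $a=1$, and $\Delta<1/2$, the worst trend multiplies the number of control assignments by exactly $e^{1/\Delta-2}$ in the limit superior (Theorem 3).

The protection depends on the algorithm as well as the coin. For $\Delta<1/2$, no vanishing schedule protects the Upper Confidence Bound (UCB) algorithm from a baseline that reacts to the history (Proposition 4).

Section 2 reviews related work. Sections 3 and 4 give the setting and the design. Section 5 states the results, Section 6 discusses the choice of $\delta_t$, and Section 7 concludes. The proofs are in the Appendix.

## 2 Background and Related Work

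### 2.1 Mixing and Regret

Liang and Bojinov (2023) obtain an asymptotic confidence sequence for $\delta_t=\omega(t^{-1/4})$. Molitor and Gold (2025) add covariate adjustment and reallocation across arms. Wang et al. (2025) treat network interference and $\delta_t=t^{-a}$ with $a<1/2$, and obtain regret bounds by placing an adversarial algorithm inside the design.

Liang and Bojinov also express the MAD's regret at each step as a weighted average of the regrets of the coin and the bandit. That identity holds given the history that the MAD has generated. It leaves open how the bandit behaves on that history, which is our subject.

In stationary problems, the almost sure behavior of Thompson sampling is described by Fan and Glynn (2022), and Han (2026) gives precise arm-pull dynamics. Forced exploration is known to repair some approximate versions of the algorithm (Phan et al. 2019). There, forced samples make the posterior concentrate at the true means. Under a trend, the two posteriors concentrate at differently weighted averages of the past, so a different mechanism is needed.

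### 2.2 Bandits under Time Trends

Drift in response-adaptive trials is studied by Cook (2007) and Villar et al. (2018). In bandit theory, fixed gaps with an arbitrary baseline form the stochastically constrained adversarial regime of Wei and Luo (2018).

The closest earlier findings on standard Thompson sampling are negative. Zimmert and Seldin (2021) observe almost linear regret in simulations of this regime. Qin and Russo (2022) give a formal counterexample for a sampler that ignores a time-varying context.

Existing remedies change the statistics that the algorithm uses. They rely on importance weights (Zimmert and Seldin 2021; Zierahn et al. 2026), a model of the context (Qin and Russo 2022), or contrasts between arms (Kim 2026). In particular, the Tsallis-INF algorithm of Zimmert and Seldin attains logarithmic pseudo-regret, and we do not improve on that rate. Our results concern the standard sampler with its unweighted averages. To our knowledge, they give the first regret guarantee for this sampler with vanishing mixing under arbitrary bounded trends, and the first determination of how much mixing it needs.

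## 3 Problem Setting

Unit $t$ has potential outcomes $Y_t(0),Y_t(1)$. It receives $W_t\in\{0,1\}$ and reveals $Y_t=Y_t(W_t)$. Let $\mathcal F_t$ contain everything determined through unit $t$, and put $\mu_t(w)=\mathbb E[Y_t(w)\mid\mathcal F_{t-1}]$.

**Assumption 1 (Stable Advantage).** There is $\Delta>0$ such that, for all $t$, almost surely
$$Y_t(0),Y_t(1)\in[0,1],\qquad \mu_t(1)-\mu_t(0)\ge\Delta .$$

This covers the design-based setting, in which the potential outcomes are fixed numbers with $Y_t(1)-Y_t(0)\ge\Delta$. It also covers noisy outcomes whose means move arbitrarily. All our lower bounds use the special case
$$Y_t(0)=b_t,\qquad Y_t(1)=b_t+\Delta,\qquad b_t\in[0,1-\Delta].\tag{1}$$
We call $(b_t)$ the *baseline*.

The regret is $\sum_{i\le t}(\mu_i(1)-\mu_i(0))\mathbf 1\{W_i=0\}$. Each control assignment contributes between $\Delta$ and $1$, so we state our results in terms of the number of control assignments.

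## 4 The Mixture Adaptive Design with Thompson Sampling

We use the sampler of Thompson (1933) with independent standard normal priors and a unit-variance normal working model. Its posterior for arm $w$ has mean $m_t(w)$ and variance $1/N_t(w)$, where
$$N_t(w)=1+\sum_{i\le t}\mathbf 1\{W_i=w\},\qquad m_t(w)=\frac1{N_t(w)}\sum_{i\le t}Y_i\mathbf 1\{W_i=w\}.$$
Write $\Phi$ and $\phi$ for the standard normal distribution function and density. The sampler chooses control with probability $\Phi(-z_t)$, where
$$z_t=\sqrt{H_t}\,\{m_t(1)-m_t(0)\},\qquad H_t=\frac{N_t(0)N_t(1)}{N_t(0)+N_t(1)}.$$

**Definition 1 (Thompson MAD).** Given a deterministic sequence $\delta_t\in[0,1]$, let
$$p_t(0)=\delta_t/2+(1-\delta_t)\Phi(-z_{t-1}),\qquad p_t(1)=1-p_t(0).$$
Draw $U_t$ uniformly on $[0,1]$, independently of the past and of unit $t$'s potential outcomes. Set $W_t=0$ if and only if $U_t\le p_t(0)$.

An assignment is *forced* if $U_t\le\delta_t/2$ or $U_t>1-\delta_t/2$. The expected number of forced assignments to each arm is
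$$F_t=\tfrac12\sum_{i\le t}\delta_i .$$

## 5 Theoretical Guarantees

### 5.1 Regret Guarantees

**Assumption 2 (Regular Decay).** Each $\delta_t$ is positive, and $t\log(\delta_t/\delta_{t+1})\to a$ for some $a\in(0,1]$.

This holds for $t^{-a}$, and for $t^{-a}$ multiplied by powers of $\log t$ or $\log\log t$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $\delta_t=\omega((\log\log t)^2/t)$. Under the Thompson MAD, almost surely,*
$$1\le\liminf_{t\to\infty}\frac{N_t(0)}{F_t}\le\limsup_{t\to\infty}\frac{N_t(0)}{F_t}\le\exp\Big\{\Big(\frac1\Delta-\frac1a-1\Big)_+\Big\}.$$
*If $\Delta>a/(1+a)$, then almost surely all but finitely many control assignments are forced.*

The proof is in Appendix A. The following heuristic explains it. When both posterior means are close to some $m$, the expected change in their difference is about
$$\frac{p(1)}{N(1)}\{\mu(1)-m\}-\frac{p(0)}{N(0)}\{\mu(0)-m\}.$$
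If the current assignment odds equal the historical odds $N(0)/N(1)$, the baseline cancels and only the treatment effect remains. The historical odds therefore act as a one-way barrier: the current odds can fall through it, but no trend can push them back up on average.

Noise can still carry the odds across. One observation moves their logarithm by about $\sqrt{\log t/N(0)}$, so an attempted crossing has probability about $\exp\{-c\sqrt{N(0)/\log t}\}$. Near the threshold, the number of attempts is polynomial in $\log t$. Crossings therefore stop once $N(0)\gg\log t\,(\log\log t)^2$.

A second argument shows that the design cannot remain on the wrong side of the barrier. On the right side, unforced control assignments lower the control mean on average, and this limits their number.

### 5.2 Sharpness

**Theorem 2.** *Let $0<\Delta<1/2$, and let $\delta_t\in[0,1]$ be any deterministic sequence with $\delta_t=o((\log\log t)^2/t)$. There is a fixed baseline $b_t\in\{0,1-\Delta\}$ such that, under (1) and the Thompson MAD,*
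$$\limsup_{t\to\infty}N_t(0)/t=1\quad\text{almost surely.}$$

**Theorem 3.** *Let $0<\Delta<1/2$. Suppose that Assumption 2 holds with $a=1$ and that $\delta_t=\omega((\log\log t)^2/t)$. There is a fixed baseline such that, under (1) and the Thompson MAD,*
$$\limsup_{t\to\infty}N_t(0)/F_t=e^{1/\Delta-2}\quad\text{almost surely.}$$

The proofs are in Appendices B and C. Both baselines depend on $\Delta$ and the schedule, but not on the realized assignments. For $\Delta\ge1/2$, the two bounds in Theorem 1 already coincide.

Taking $\delta_t=0$ in Theorem 2 gives one fixed population on which Thompson sampling alone repeatedly accumulates linear regret. On the same population, every mixture covered by Theorem 1 has regret $O(F_t)$. Thus mixing can reduce the order of the regret.

### 5.3 The Role of the Bandit Algorithm

The barrier works because Thompson sampling changes its odds gradually, whereas a deterministic algorithm can jump across it. Let UCB recommend an arm maximizing $m_t(w)+\sqrt{2\log(t+1)/N_t(w)}$ for unit $t+1$.

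**Proposition 4.** *Let $0<\Delta<1/2$ and $\delta_t\to0$, and run the MAD with UCB in place of Thompson sampling. There is a baseline that depends on the past such that, under (1), $N_t(0)/t\to1$ with positive probability.*

The proof is in Appendix D. It adapts to the MAD the familiar observation that a reactive baseline defeats deterministic sampling (see, e.g., Zierahn et al. 2026). Theorem 1 allows such baselines.

## 6 Recommendations for Setting $\delta_t$

Both examples concern the Thompson MAD under Assumption 1.

*Example 1: Inference and allocation.* The choice $\delta_t=t^{-0.24}$ of Liang and Bojinov satisfies their rate condition and ours. Its regret is almost surely $O(t^{0.76})$ under every trend. If $\Delta\ge0.2$, the sampler itself chooses control only finitely often.

*Example 2: Allocation only.* Taking $\delta_t=(\log\log t)^3/t$ for large $t$ gives regret $O(\log t\,(\log\log t)^3)$ almost surely. This schedule is outside the range of their inferential guarantee. Theorem 3 also shows that the constant can be very large when the effect is small relative to the range of the baseline. In that case an algorithm that corrects for the trend is preferable.

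## 7 Conclusion

The coin that the MAD introduces for inference also protects two-armed Gaussian Thompson sampling from bounded time trends, provided that one arm keeps a fixed minimum advantage. The critical mixing rate is $(\log\log t)^2/t$.

These results are almost sure and asymptotic, and they do not bound the expected regret at a fixed horizon. We have not treated schedules of exactly the critical order, constant mixing weights, Beta–Bernoulli sampling, or more than two arms.

# SUPPLEMENTARY MATERIAL

We use the following standard facts. The normal hazard $\phi(z)/\Phi(-z)$ is increasing and lies in $[z,z+1]$ for $z\ge0$. Also $\phi(z)/\{\Phi(z)\Phi(-z)\}\ge1/2$ for all $z$, and $\Phi(-z)\le e^{-z^2/2}$ for $z\ge0$. The positive constants $c,C$ may change from line to line.

## A Proof of Theorem 1

### A.1 Preliminaries

Assumption 2 gives $\delta_t=t^{-a+o(1)}$. The rate condition and the Stolz–Cesàro theorem give
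$$F_t=\omega\big(\log t\,(\log\log t)^2\big),\qquad t\delta_t/(2F_t)\to1-a.$$

Call the state at time $t$ *typical* if both counts are at least $F_t-F_t^{2/3}$. Since $\sum_t\delta_t/F_t^{4/3}<\infty$, Kolmogorov's strong law shows that each arm has $F_t+o(F_t^{2/3})$ forced assignments almost surely. Hence all late states are typical. This proves the lower bound in the theorem.

The estimates in Sections A.1–A.3 hold for large $t$, uniformly over typical states. We abbreviate
$$N_w=N_t(w),\quad m_w=m_t(w),\quad p_w=p_{t+1}(w),\quad \mu_w=\mu_{t+1}(w),\quad\delta=\delta_{t+1},$$
and put $u_w=N_w/(t+2)$, $G=m_1-m_0$, $q_0=\Phi(-z)$ and $q_1=\Phi(z)$. We write $\partial$ for the increment from $t$ to $t+1$, $\mathbb E_t$ for expectation given $\mathcal F_t$, and $W=W_{t+1}$.

Since $H\ge F_t/3$,
$$(\log H)\sqrt{\log t/H}=o(1).\tag{2}$$

Fix $\epsilon>0$ such that $(1-a)e^{4\epsilon}<1-a/2$ and $e^{4\epsilon}-1<\Delta/2$. We have $\delta/2\le(1-a+o(1))u_w$, so
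$$p_w\ge e^{-4\epsilon}u_w\quad\Longrightarrow\quad q_w\ge ap_w/2\ge1/t.\tag{3}$$

The updates satisfy $\partial m_W=(Y_{t+1}-m_W)/(N_W+1)$ and $0\le\partial\log H\le1/N_W$. Therefore
$$\partial z=\sqrt H\Big\{\partial G+O\Big(\frac{|G|+1/N_W}{N_W}\Big)\Big\}=O(H^{-1/2}).\tag{4}$$

The derivative of $\log p_w$ in $z$ is $O(\sqrt{\log t})$. For $|z|\le2\sqrt{\log t}$ this follows from the hazard bound, and otherwise from $\phi(z)\le t^{-2}\le\delta$. The derivative of $\log p_w$ in $\log\delta$ is at most one in absolute value. By (2) and (4), the quantity
$$x=\log\frac{p_0/N_0}{p_1/N_1}$$
therefore satisfies $\partial x=o(1)$.

### A.2 The Barrier

The first lemma uses an exponential drift argument in the style of Hajek (1982).

**Lemma A.1.** *Almost surely, either $x_t\le-\epsilon/2$ for all large $t$, or $x_t\ge2\epsilon$ for all large $t$.*

*Proof.* Consider a state with $|x|\le4\epsilon$. Both ratios $p_w/u_w$ lie in $[e^{-4\epsilon},e^{4\epsilon}]$, so $p_w/N_w\asymp1/t$. By (3), $|z|\le\sqrt{2\log t}$, and hence $G=o(1)$.

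The derivative of $x$ in $z$ is $-\psi$, where $\psi=(1-\delta)\phi(z)/(p_0p_1)$. By (3), $c\le\psi\le C\sqrt{\log t}$. Moreover, $\psi$ changes by a factor $1+o(1)$ along one step. Put $\theta=\psi\sqrt H$, which tends to infinity. The changes in $N_1/N_0$ and $\delta$ contribute $O(1/N_W)$ to $\partial x$, so (4) gives
$$\partial x=-\theta\{\partial G+o(1/N_W)\}.$$
By Assumption 1 and the choice of $\epsilon$,
$$\mathbb E_t\,\partial G=\frac{p_1}{N_1}\big\{(\mu_1-m_1)-e^x(\mu_0-m_0)+o(1)\big\}\ge c/t.$$
Consequently
$$\mathbb E_t\,\partial x\le-c\theta/t,\qquad \mathbb E_t|\partial x|\le C\theta/t,\qquad|\partial x|\le C\sqrt{\log t/H}.\tag{5}$$

Fix $T$ so large that $|\partial x|<\epsilon/2$ at typical states from $T$ on. Stop the following construction at the first atypical state from $T$ on. A *visit* starts at the first time $\sigma\ge T$ with $|x_\sigma|\le2\epsilon$. It ends when $x$ leaves $[-4\epsilon,x_\sigma+\epsilon]$, and it *fails* if $x$ leaves upward. After a visit that does not fail, the next one starts when $|x|\le2\epsilon$ again.

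For a visit starting at $\sigma$, let $\gamma=(4/\epsilon)\log H_\sigma$. Since $H$ is nondecreasing, (2) and (5) give $\gamma|\partial x|=o(1)$ throughout the visit. Thus
$$\mathbb E_te^{\gamma\partial x}\le1+\gamma\,\mathbb E_t\partial x+o(1)\,\gamma\,\mathbb E_t|\partial x|\le1-c/t.$$
Because $\prod_t(1-c/t)=0$, the visit cannot last forever. By optional stopping, it fails with conditional probability at most $e^{-\gamma\epsilon}=H_\sigma^{-4}$.

Between consecutive visits, $x$ climbs from below $-4\epsilon$ to at least $-2\epsilon$. The steps of this climb that start in $[-4\epsilon,4\epsilon]$ have total length at least $\epsilon$. Use the monotonicity of $H$, the second bound in (5), $\theta\le CH$ and $H\ge\log t$. They give
$$\mathbb P(\text{some visit fails})\le\mathbb E\sum_{\text{visits}}H_\sigma^{-4}\le(F_T/3)^{-4}+\sum_{t\ge T}\frac C{t\log^3t}.$$
The right side tends to zero as $T\to\infty$. So does the probability of an atypical state from $T$ on.

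Suppose that neither event occurs. If there is no visit, then $|x|>2\epsilon$ with constant sign from $T$ on. Otherwise, every visit after the first starts below $-3\epsilon/2$, so $x\le-\epsilon/2$ from the end of the first visit onward. ∎

### A.3 A Potential Whose Drift Cancels the Baseline

Let $(j,k)$ be either ordering of the arms, and put
$$\lambda=\frac{p_j}{N_j},\qquad r=\frac{p_j/N_j}{p_k/N_k},\qquad D=m_k-m_j,\qquad s=\sqrt H\,D,\qquad\nu=\frac{N_k}{N_j}.$$
Define
$$\pi(y)=\frac\delta2+(1-\delta)\Phi(-y),\qquad\rho(y)=\frac{\nu\,\pi(y)}{1-\pi(y)},\qquad g(y)=\frac{\rho(y)}{1-\rho(y)}.$$
Then $\rho$ is decreasing and $\rho(s)=r$. Write $r_\infty=\rho(\infty)$. When $r<1$, set
$$V=m_j-g(\infty)D+J,\qquad J=H^{-1/2}\int_s^\infty\{g(y)-g(\infty)\}\,dy.$$
The small correction $J$ follows the perturbed test function method (Kushner 1984).

**Lemma A.2.** *On typical states with $r\le e^{-\epsilon/2}$, we have $D\ge-o(1)$, $J=o(1)$, $V=O(1)$ and $|\partial V|\le C/N_W$. Moreover,*
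$$\mathbb E_t\,\partial V=\frac{\lambda(\mu_j-\mu_k)}{1-r}+\frac{a\,r_\infty D}{t(1-r_\infty)^2}+o(\lambda).\tag{6}$$

*Proof.* Since $r<1$, we have $p_k\ge u_k$. By (3), $\Phi(s)\ge ap_k/2\ge1/t$. Thus $s\ge-\sqrt{2\log t}$ and $D\ge-o(1)$.

If $s\le2\sqrt{\log t}$, then $D=o(1)$. Otherwise $\Phi(-s)\le t^{-2}=o(\delta)$, so $r-r_\infty=o(r)$. In both cases,
$$(r-r_\infty)|D|=o(r).\tag{7}$$

For $y\ge s$,
$$g(y)-g(\infty)=\frac{\nu(1-\delta)\Phi(-y)}{(1-\pi(y))(1-\delta/2)(1-\rho(y))(1-r_\infty)}\le C\nu\frac{\Phi(-y)}{\Phi(y)}\le Cre^{-(y-s)/2}.$$
The last step uses $\Phi(-s)\le2p_j$ and $\Phi(s)\ge ap_k/2$. Hence $0\le J\le Cr/\sqrt H$, and $V$ is bounded.

The exact expression also shows that $\log\{g(y)-g(\infty)\}$ has bounded derivatives in $\log\nu$ and $\log\delta$ wherever $\rho(y)\le e^{-\epsilon/4}$. This condition holds along the whole step, because $\log r$ changes by $o(1)$.

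To find $\partial J$, first move $s$ with $\nu,\delta,H$ fixed. By (4) and (7), this changes $J$ by
$$-\{g(s)-g(\infty)+o(r)\}\frac{\partial s}{\sqrt H}=-\{g(s)-g(\infty)\}\partial D+o(r/N_W).$$
Updating $\nu,\delta,H$ then multiplies $J$ by $1+O(1/N_W)$, a further change of $o(r/N_W)$.

Let $\xi=1$ if $W=k$, and $\xi=-1$ otherwise. Since $r_\infty=\nu\delta/(2-\delta)$, Assumption 2 gives
$$\partial\log r_\infty=\xi/N_W-a/t+o(1/N_W).$$
Combining these expansions,
$$\partial V=\partial m_j-g(s)\,\partial D-\frac{r_\infty D}{(1-r_\infty)^2}\Big(\frac\xi{N_W}-\frac at\Big)+o\Big(\frac r{N_W}\Big).$$
In particular, $|\partial V|\le C/N_W$.

Now take expectations, using $p_k/N_k=\lambda/r$. We obtain $\mathbb E_t[r/N_W]\le2\lambda$ and
$$\mathbb E_t[\partial m_j-g(s)\partial D]=\frac{\lambda\{\mu_j-\mu_k+D+o(1)\}}{1-r},\qquad\mathbb E_t\frac\xi{N_W}=\frac{\lambda(1-r)}r.$$
By (7), the term containing $\xi$ contributes $-\lambda D/(1-r)+o(\lambda)$. This cancels the $D$ in the first expectation and proves (6). ∎

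### A.4 Completion of the Proof

On every path, $\sum_tN_W^{-2}\le2\sum_nn^{-2}$. Hence any adapted sum with increments $O(1/N_W)$ differs from the sum of its conditional means by an almost surely convergent martingale. This applies to the increments of $V$ at the states covered by Lemma A.2. It also shows that
$$\log N_w-\sum p_w/N_w\quad\text{converges almost surely,}\tag{8}$$
where the sum runs over past times. From here on we argue along a fixed path.

*The second alternative of Lemma A.1 has probability zero.* In that case take $(j,k)=(1,0)$. Since $p_k\ge u_k$, we have $r_\infty/t\le r/t\le2\lambda$. As $D\ge-o(1)$, equation (6) gives $\mathbb E_t\partial V\ge\Delta\lambda/2$ eventually. By (8), $\sum\lambda=\infty$. Thus $V\to\infty$, contradicting its boundedness.

*The first alternative gives the bound.* Take $(j,k)=(0,1)$. By (8), $\log N_0\le e^{-\epsilon/2}\log N_1+O(1)$, so $N_1\sim t$. Put
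$$R=N_0/F_t,\qquad\lambda_0=\delta/(2N_0)\le\lambda,\qquad\beta=a/(1-r_\infty).$$
Then $r_\infty\sim t\lambda_0\le1-a+o(1)$, so $a\le\beta\le1+o(1)$. We also have
$$\frac D{1-r_\infty}=m_1-V+J\le1-V+o(1),\qquad\frac\lambda{1-r}\ge\lambda-\lambda_0+\frac{\beta\lambda_0}a,$$
and $\partial\log F_t=R\lambda_0+O(t^{-2})$.

Fix $0<d<\Delta$ and let $\Psi=V+d\log R$. Apply (6) and (8), absorbing the error $o(\lambda)$ into $(\Delta-d)\lambda$. Apart from the terms of a convergent series, the increments of $\Psi$ are eventually at most
$$\lambda_0\big[\beta(1-V-d/a)-d(R-1)\big].$$

Fix $\eta>0$. Whenever $\Psi\ge1-d/a+\eta$, we have $1-V-d/a\le d\log R-\eta$. Since $R\ge1-o(1)$, the bracket is then at most
$$-a\eta-d(R-1-\log R)+o(R)\le-cR.$$
Now $\sum R\lambda_0=\infty$ and $\partial\Psi\to0$. Hence $\Psi$ returns below $1-d/a+\eta$ infinitely often, and its late excursions above that level have height $o(1)$. As $\eta$ is arbitrary,
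$$\limsup\Psi\le1-d/a.$$

Call $t$ *close* if $z_t\le2\sqrt{\log t}$. At close times $D=o(1)$, so $V=m_1+o(1)$. The martingale strong law, together with $\mu_t(1)\ge\Delta$ and $N_1\sim t$, gives $\liminf m_1\ge\Delta$. Letting $d\uparrow\Delta$, we find that along close times
$$\limsup\log R\le1/\Delta-1/a-1.\tag{9}$$

After a time that is not close, an unforced control assignment has probability at most $t^{-2}$. Only finitely many such assignments occur. So if there are finitely many close times, all late control assignments are forced and $R\to1$. This must be the case when $\Delta>a/(1+a)$, since the right side of (9) is then negative.

Otherwise, let $t'$ be the last close time up to $t$. Then
$$N_t(0)\le N_{t'}(0)+F_t-F_{t'}+o(F_t),$$
and (9) gives the stated bound. ∎

## B Proof of Theorem 2

Put $B=1-\Delta$ and $\gamma=(1/2-\Delta)/4$, so that $\Delta=1/2-4\gamma$ and $B=1/2+4\gamma$. Let
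$$y_t=t^{-1}\sum_{i\le t}Y_i(1),$$
which is deterministic.

Fix a finite initial baseline with values in $\{0,B\}$ and an integer $A\ge4$. We will extend the baseline by finitely many terms so that, with probability at least $1-1/A$, the control share reaches $1-3/A$ during the extension. Repeating this with $A=4,8,16,\dots$ proves the theorem by the Borel–Cantelli lemma.

The extension depends on a large time $T$. Limits below are taken as $T\to\infty$, and constants may depend on $A$ and $\Delta$. Set
$$L=\log T,\qquad n=L+F_T,\qquad\kappa=\sqrt{L/n},\qquad K=\lfloor L^{1/10}\rfloor,\qquad z_*=\sqrt{2L}.$$
The hypothesis on $\delta_t$ gives
$$1/\kappa=o(\log L).\tag{10}$$

**Step 1: A constant stretch.** Continue with $b_t=B$ until time $T$. We claim that, with probability tending to one,
$$m_T(0)\ge1/2,\qquad n/4\le N_T(0)\le C_0n,\qquad\text{where }C_0=6/\Delta^2.\tag{11}$$

Imagine continuing this baseline forever. Both counts diverge almost surely, since a bounded count would keep $|z_t|$ bounded and both assignment probabilities bounded below. Hence $m_t(0)\to B$ and $m_t(1)\to1$. It follows that $p_t(0)\to0$, $N_t(0)/t\to0$ and $z_t\sim\Delta\sqrt{N_t(0)}$.

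By Borel–Cantelli, only finitely many unforced control assignments occur while $N_t(0)\ge5\Delta^{-2}\log t$. The number of forced ones up to $T$ is $F_T+o_P(n)$. Finally, while $N_t(0)\le L$, control has probability at least $\Phi(-\sqrt L)\ge T^{-2/3}$. So $N_T(0)\ge L$ with probability tending to one. These facts give (11), and we condition on a history satisfying it.

**Step 2: The rounds.** Let $h=\gamma/K$. Round $k=1,\dots,K$ has two parts:

- The *descent* uses $b_t=0$ until the first time $t_k$ at which $y_{t_k}\le1/2-kh$.
- The *rise* then uses $b_t=B$ until time $At_k$.

Every descent starts with $y>1/2$, and $y>1/3$ throughout. Times in round $k$ are within a constant factor of $t_k$, so all rounds end by $Te^{CK}$.

Write $N=N_t(0)$, $m=m_t(0)$ and $\zeta_t=\sqrt N(y_t-m)$. While $N\le L^2$, we have $z_t=\zeta_t+O(L^3/T)$ and $|\zeta_t|\le L$. Hence
$$\tfrac12\Phi(-\zeta_t)\le p_{t+1}(0)\le\delta_{t+1}+2\Phi(-\zeta_t).\tag{12}$$

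Split each change of $\zeta$ into a *drift*, from updating $y$, followed by a *jump* if control is assigned. The drift is negative in descents and positive in rises. In round $k$ its size is at most $\sqrt N/t$ and at least $v_k=c_0\sqrt n/t_k$, for a constant $c_0>0$. A jump with outcome $b$ equals
$$\int_N^{N+1}\frac{(y+m(v))/2-b}{\sqrt v}\,dv,\qquad m(v)=\frac{Nm+b(v-N)}v\in[0,B].$$
Therefore every jump has size at most $2/\sqrt n$, and
$$\text{in a rise with }y\le1/2+2\gamma,\text{ every jump is at most }-\gamma/\sqrt{N+1}.\tag{13}$$

Let $\pi_k=c_0n/(48t_k)$, so that
$$12\pi_k\cdot2/\sqrt n=v_k/2.\tag{14}$$
Define $\bar z_k$ by $\Phi(-\bar z_k)=\pi_k$. Since $\log(1/\pi_k)=L+O(K)$, we have $\bar z_k=z_*+o(1)$ uniformly in $k$.

Call step $t$ of round $k$ *marked* if $U_t\le3\pi_k$, and *stray* if $U_t\le\delta_t+2\Phi(-z_*-1)$. By (12), a control assignment from $\zeta>\bar z_k$ must be marked, and one from $\zeta\ge z_*+1$ must be stray.

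Each of the following events has probability tending to one.

- **(E1)** The rounds contain at most $L^{1/5}$ stray steps. Indeed, their expected number is $O(K\log^2L)$.
- **(E2)** Every $\ell=\lceil Te^{-\sqrt L}\rceil$ consecutive steps include one with $U_t\le\frac12\Phi(1-z_*)$. This follows from a union bound, since $\frac12\Phi(1-z_*)\ge T^{-1}e^{1.3\sqrt L}$.
- **(E3)** For all $k$ and $l$, the first $l$ steps of rise $k$ include at most $12\pi_kl+L^{1/5}$ marked steps. The exponential of the marked count minus $12\pi_kl$ is a supermartingale, so the failure probability is at most $Ke^{-L^{1/5}}$.
- **(E4)** At least $K/2$ descents are *quiet*. Descent $k$ is quiet if, for every $l$, its last $l$ steps include at most $12\pi_kl$ marked steps. By the maximal inequality for averages of i.i.d. nonnegative variables, each descent is quiet with probability at least $3/4$. These events are independent.

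**Step 3: Attempts to cross the barrier.** Put $C_1=13C_0$, $c_1=\gamma/\sqrt{2C_1}$ and $M=\lceil3\sqrt n/c_1\rceil$. An *attempt* starts at any time $t\in[t_k,At_k]$ at which
$$y_t\le1/2+\gamma,\qquad N\le C_1n,\qquad\zeta_t\le\bar z_k+2/\sqrt n,$$
provided that no attempt is running and none has succeeded. It *succeeds* as soon as $\zeta\le z_*-2$. It fails if this has not happened after $\sum_{i=0}^{M-1}w_i$ steps, where
$$w_i=\lceil e^{-c_1\kappa i/2}/\pi_k\rceil,\qquad\sum_{i=0}^{M-1}w_i\le Ct_k/(\kappa n).$$

Throughout an attempt, $y\le1/2+\gamma+o(1)$. Since $t(1-y_t)$ is constant in a rise and $\gamma<1/8$, the attempt ends by time $(5/3+o(1))t_k$.

Up to its $M$th jump, we have $N+1\le2C_1n$, and the total drift is at most $C/\sqrt L$. By (13), after $i\le M$ jumps,
$$\zeta\le\bar z_k+C/\sqrt L-c_1i/\sqrt n.$$
Thus $M$ jumps guarantee success.

The normal hazard lies in $[\sqrt L,2\sqrt L]$ on $[z_*-4,z_*+1]$. By (12), after $i$ jumps the next has probability at least $c\pi_ke^{c_1\kappa i}$ per step. Requiring it to occur within $w_i$ steps, for each $i$, bounds the conditional success probability below by
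$$\prod_{i\ge0}\big(1-\exp\{-ce^{c_1\kappa i/2}\}\big)\ge e^{-C/\kappa}=L^{-o(1)}.$$
The inequality follows by comparing the sum of the logarithms with an integral, and the equality is (10). Since $K=\lfloor L^{1/10}\rfloor$, the following event also has probability tending to one.

- **(E5)** If at least $K/2$ attempts start, then one succeeds.

**Step 4: On (E1)–(E5), some attempt succeeds.** Suppose not. Then fewer than $K/2$ attempts start, and together they contain at most $KM$ jumps.

We first show that $N\le C_1n$ throughout the rounds. Argue up to the first time at which this fails. At the start of rise $k$ we have $\zeta_{t_k}>z_*-2$, since otherwise an attempt would succeed immediately. As long as all jumps of this rise outside attempts are marked, (E3) and (14) give
$$\zeta_{t_k+l}\ge z_*-2+v_kl/2-C_2K\tag{15}$$
for a constant $C_2$.

Let $l_0=\lceil2(C_2K+3)/v_k\rceil=O(Kt_k/\sqrt n)$. For $l\le l_0$ we have $y\le1/2+\gamma$, so $\zeta>\bar z_k$ outside attempts. For $l\ge l_0$, (15) itself gives $\zeta\ge z_*+1>\bar z_k$. By induction, (15) holds throughout the rise, and only stray jumps occur after its first $l_0$ steps.

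All rises together therefore contain at most
$$\sum_{k\le K}\big(KM+12\pi_kl_0+L^{1/5}\big)+L^{1/5}=O(K^2\sqrt n)=o(n)$$
jumps. Control outcomes in descents are zero, so $Nm\le2C_0n$. A jump that is not stray requires
$$y<I:=m+(z_*+1)/\sqrt N.$$
As $y>1/3$, this forces $N\le12C_0n$. By (E1), $N\le12C_0n+1+L^{1/5}<C_1n$. So the bound $N\le C_1n$ never fails.

Next we show that every quiet descent starts an attempt. Initially $I\ge1/2$. Each jump changes $I$ by $O(1/n)$, and jumps that are not stray require $I>y$. Hence
$$I_t\ge\min\Big\{\frac12,\ \min_{T\le i\le t}y_i\Big\}-O(L^{1/5}/n).$$
Let $s_k$ be the first time in descent $k$ with $y\le1/2-(k-1)h$. At that time the displayed minimum is $y_{s_k}+O(1/T)$. Therefore $\zeta_{s_k}\le z_*+2$. Also $t_k-s_k\ge cht_k$.

Suppose that descent $k$ is quiet. If $\zeta>\bar z_k$ at times $s,\dots,t_k-1$ of this descent, then (14) gives
$$\zeta_{t_k}\le\zeta_s-v_k(t_k-s)/2.$$
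If this applies with $s=s_k$, then $\zeta_{t_k}\le\bar z_k$, because $h\sqrt n\to\infty$. Otherwise, apply it with $s-1$ equal to the last time before $t_k$ at which $\zeta\le\bar z_k$. This gives $\zeta_{t_k}\le\bar z_k+2/\sqrt n$.

In either case an attempt starts at $t_k$. By (E4), at least $K/2$ attempts start, a contradiction.

**Step 5: Success reverses the allocation.** At a success in rise $k$, we have $\zeta\le z_*-2$ and $N\le2C_1n=o(L^{3/2})$. Over the next $\lceil L^{3/2}\rceil\ell$ steps, $y$ rises by $O(L^{3/2}e^{-\sqrt L})$. By (13), $\zeta\le z_*-1$ during these steps until $N$ reaches $L^{3/2}$. By (12) and (E2), $N$ does reach that value.

At that moment $m_t(0)=B-o(1)$ and $m_t(1)\le1/2+\gamma+o(1)$. Thus
$$t\le2t_k,\qquad N_t(1)\ge t_k/2,\qquad H_t\ge L,\qquad m_t(0)-m_t(1)\ge2\gamma.$$

Condition on the history at the first time in any rise at which these four inequalities hold. For the rest of that rise, $m_t(0)$ and $H_t$ are nondecreasing. Until $\gamma t_k/2$ more units have been treated, $m_t(1)$ increases by at most $\gamma$. During this period $z_t\le-\gamma\sqrt L$, so treatment has probability $o(1)$.

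By Markov's inequality, with probability tending to one, fewer than $\gamma t_k/2$ more units are treated by time $At_k$. The control share at that time is then at least $1-3/A$. Taking $T$ large completes the extension. ∎

## C Proof of Theorem 3

Theorem 1 gives the upper bound. For the lower bound, fix a finite initial baseline and $0<\epsilon<1-2\Delta$, and define $y_t$ as in Appendix B.

Continue with $b_t=1-\Delta$ until a large time $T$. With probability tending to one,
$$m_T(0)=1-\Delta-o(1),\qquad y_T=1-o(1),\qquad N_T(0)\ge(1-o(1))F_T.$$
Next use $b_{t+1}=y_t-\Delta-\epsilon$ until the first time $T'$ with $y_{T'}\le\Delta+\epsilon$. Since $y_{t+1}-y_t=-\epsilon/(t+1)$, we have $T'=O(T)$. Because $a=1$, it follows that $F_{T'}\sim F_T=T^{o(1)}$.

We may assume $N_{T'}(0)\le e^{1/\Delta}F_T$, as otherwise the desired lower bound already holds. Then $|m_t(1)-y_t|\le T^{-1+o(1)}$ on $[T,T']$. Put $e_t=m_t(0)-y_t$, so that $e_T<0$. Whenever $e_t\ge0$, we have $p_{t+1}(0)\ge1/3$. With probability tending to one, every $\lceil\log^2T\rceil$ consecutive steps in $[T,T']$ include one with $U_t\le1/3$.

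A treatment assignment raises $e_t$ by at most $1/T$. A control assignment gives
$$m_t(0)-m_{t+1}(0)=\frac{e_t+\Delta+\epsilon}{N_t(0)+1}.\tag{16}$$
Since $N_t(0)=T^{o(1)}$, this makes $e_{t+1}<0$ whenever $e_t\le2\log^2T/T$. By induction, $e_t\le2\log^2T/T$ throughout $[T,T']$.

The control mean therefore falls by at least $1-2\Delta-\epsilon-o(1)$ between $T$ and $T'$. Summing (16) yields
$$\log\frac{N_{T'}(0)}{F_{T'}}\ge\frac{1-2\Delta-\epsilon}{\Delta+\epsilon}-o(1).$$
Repeat the construction with $\epsilon\downarrow0$, choosing each $T$ so that the error terms vanish and the failure probabilities are summable. The Borel–Cantelli lemma finishes the proof. ∎

## D Proof of Proposition 4

Set $b_t=1-\Delta$ when UCB recommends control, and $b_t=0$ when it recommends treatment. A followed recommendation then pays $1-\Delta$ for control and $\Delta<1-\Delta$ for treatment. The MAD overrides the recommendations independently, with probabilities $\delta_t/2$. Hence there are almost surely $o(t)$ overrides by time $t$.

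Let $A_t$ count the recommendations of treatment through unit $t$. Without overrides, UCB sees constant rewards, so $A_t=O(\log t)$. Fix a small $\epsilon>0$ and then a large $T$. With positive probability, there is no override up to $T$ and there are at most $\epsilon t$ overrides up to each later $t$. We work on this event, on which $A_T\le T/2$.

Suppose that $t>T$ is the first later time with $A_t>t/2$. Before unit $t$, each arm has been recommended $t/2+O(1)$ times. The control index is therefore at least $1-\Delta-O(\epsilon)-o(1)$, and the treatment index is at most $\Delta+O(\epsilon)+o(1)$. So UCB recommends control, a contradiction.

Thus $A_t\le t/2$ for all $t\ge T$, and $m_t(0)\to1-\Delta$. For any $\eta>0$, at late times with $A_t\ge\eta t$ the treatment index is $\Delta+o(1)$, so UCB recommends control. Hence $A_t=o(t)$ and $N_t(0)/t\to1$. ∎
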